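# High order tangent sets and Lipschitz selections of subanalytic set-valued mappings, with applications to constrained optimization problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $F:\mathbb R^m\rightrightarrows\mathbb R^n$ have a closed subanalytic graph. We prove that the Lipschitz partial selections of $F$ near a point of the graph extend, with linear control of their constants, if and only if every nonempty high order tangent set to the graph at that point has $(m-1)$-connected fibres over all of $\mathbb R^m$. More generally, $(q-1)$-connectedness of these fibres characterizes controlled Lipschitz lifting of mappings of $q$ variables. This is a local Lipschitz counterpart, with a converse, of Michael's finite-dimensional selection theorem. We apply it to decision rules and to high order multiplier rules under subanalytic constraints.

## 1. Introduction

High order tangent sets go back to Hoffmann and Kornstaedt [12]; see also [3]. Gorokhovik [11] studied the whole hierarchy of these sets, including those taken along collections with zero directions, and used it to obtain necessary optimality conditions. Such conditions pass information from a set to its approximations. Here we go in the opposite direction, as the implicit function theorem does. We ask when the solutions of a singular constraint system can be chosen to depend Lipschitz continuously on its parameters, and whether the hierarchy at a single point decides this.

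We first recall what is known. First order criteria characterize the Aubin property of a set-valued mapping [7], but this property does not yield even a continuous selection. For convex values there is a developed theory of Lipschitz selections and parametrizations [3, Chapter 9], [9], with a definable version for affine values [19]. For nonconvex values the basic result is Michael's theorem [16]: over a space of dimension $q$, selections of a lower semicontinuous mapping extend if its values are closed, $(q-1)$-connected and equi-locally $(q-1)$-connected. Its selections are only continuous. The same holds for the right inverses constructed in [2] under Clarke's rank condition.

Lipschitz extension theorems with nonconvex targets [1, 14] concern one fixed target, and they assume that Lipschitz spheres in it have Lipschitz fillings. For a single set, connectedness properties have been related to blow-ups in [13], and Lipschitz normal embedding to arcs and tangent cones in [4, 10].

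Our main result, Theorem 1, concerns an arbitrary mapping $F:\mathbb R^m\rightrightarrows\mathbb R^n$ with a closed subanalytic graph. For every $q\ge 0$ it shows that three properties are equivalent:

- the nonempty high order tangent sets at the reference point have $(q-1)$-connected fibres;
- Michael's local hypotheses hold with linear bounds;
- near the reference point, every Lipschitz family of approximate solutions depending on $q$ variables can be corrected, with linear bounds, to a Lipschitz family of exact solutions.

For $q=m$ they are also equivalent to the extension property for Lipschitz selections. The first condition is purely topological and contains no constants. The values need not be convex, and for finite $q$ they need not be Lipschitz neighborhood retracts.

The difficulty is that successive approximations lose a factor in the Lipschitz constant at each of infinitely many scales. We replace them by a bounded number of corrections. The key is an alternative that holds away from finitely many hypersurfaces in the parameter space: either the graph is Lipschitz trivial over the parameters, or one of the unknowns can be turned into a parameter.

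We use the following notation. Norms are Euclidean, $B(z,r)$ is a closed ball, and $\mathbb D^{j}$ is the unit ball of $\mathbb R^j$, with boundary $\mathbb S^{j-1}$. We write $\pi(p,x)=p$ for $(p,x)\in\mathbb R^m\times\mathbb R^n$, and we allow $m=0$. For $G\subset\mathbb R^m\times\mathbb R^n$ put $d_G(z)=d(z,G)$ and $G_p=\{x\mid (p,x)\in G\}$. When convenient we identify $G_p$ with $\{p\}\times G_p$. The distance to the empty set is $+\infty$. Limits of sets are Painlevé–Kuratowski limits. A set is *$(q-1)$-connected* if it is nonempty and every continuous mapping of $\mathbb S^j$ into it, $0\le j<q$, extends continuously to $\mathbb D^{j+1}$.

*Definable* means globally subanalytic. Compact subanalytic sets are definable. We freely use monotonicity, analytic curve selection, triangulation and local triviality [8]. In particular, a closed definable set is a neighborhood retract, and it retracts onto its intersection with $B(0,R)$ for all large $R$. A collection of sets or mappings is *tame* if it is contained in a definable family.

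Section 2 derives topological estimates from the tangent sets. Section 3 turns them into Lipschitz estimates. Section 4 contains the criterion and examples, and Section 5 the applications to optimization.

## 2. High order tangent sets to subanalytic graphs

In Sections 2 and 3 the set $G\subset\mathbb R^m\times\mathbb R^n$ is compact and subanalytic. The definitions apply to any closed set.

**Definition 2.1** (cf. [11, 12]). For $\bar z\in G$, $k\ge2$ and $h_1,\dots,h_{k-1}\in\mathbb R^{m+n}$, the *$k$-th order proper tangent set* is
$$
T^k_{pr}G(\bar z,h_1,\dots,h_{k-1})=\limsup_{t\to+0}\frac{G-\bar z-th_1-\dots-t^{k-1}h_{k-1}}{t^k}.
$$
Let $\mathcal T(G,\bar z)$ be the family of all nonempty sets of this form. We say that *condition $(T_q)$ holds at $\bar z$* if $T_u$ is $(q-1)$-connected for every $T\in\mathcal T(G,\bar z)$ and every $u\in\mathbb R^m$.

Zero directions are allowed, so the family contains the tangent cone $T^2_{pr}G(\bar z,0)$. If $G$ is the graph of $F$, the sets $T_u$ are the values of the high order contingent derivatives of $F$.

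**Proposition 2.2.** *The upper limit in Definition 2.1 is a full limit and is definable. Conversely, if $z_i\to\bar z$, $s_i\to+0$ and $(G-z_i)/s_i\to T\ne\varnothing$, then $T$ is a translate of a member of $\mathcal T(G,\bar z)$.*

*Proof.* The distance from a fixed point to the rescaled set is a definable function of $t$, so it has a limit in $[0,+\infty]$. This gives the first assertion.

For a closed set $A$, let $\widehat A$ be the image of $A\cup\{\infty\}$ in the sphere under stereographic projection. Convergence of closed sets is Hausdorff convergence of these compact sets. A Hausdorff limit of members of a bounded definable family of compact sets is definable [15]. Hence $T$ is definable, and so is the Hausdorff distance $e(z,s)$ between $\widehat{(G-z)/s}$ and $\widehat T$.

Curve selection gives an analytic arc $(z(t),s(t))$ starting at $(\bar z,0)$ such that $s(t)>0$ for $t>0$ and $e(z(t),s(t))\to0$. After reparametrization, $s(t)=t^k$ with $k\ge2$. Writing $z(t)=\bar z+th_1+\dots+t^kh_k+O(t^{k+1})$, we get $T^k_{pr}G(\bar z,h_1,\dots,h_{k-1})=T+h_k$. ∎

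**Definition 2.3.** Let $q\ge0$ and $\Lambda\ge1$. The set $G$ is *$(q,\Lambda)$-regular* on a ball $O$ if the following two conditions hold.

- **(R1)** $d(x,G_p)\le\Lambda d_G(p,x)$ for all $(p,x)\in O$.
- **(R2)** If $(p,y)\in G$, $B((p,y),s)\subset O$ and $0\le j<q$, then every continuous mapping $\mathbb S^j\to G_p\cap B(y,s)$ extends to a continuous mapping $\mathbb D^{j+1}\to G_p\cap B(y,\Lambda s)$.

Condition (R1) near $\bar z$ is a form of the Aubin property.

**Proposition 2.4.** *There is $\Lambda_1=\Lambda_1(q,\Lambda)\ge1$ with the following property. Let $z_0\in G$ and let $G$ be $(q,\Lambda)$-regular on $B(z_0,r)$. Let $(K,L)$ be a compact polyhedral pair with $\dim K\le q$. Let $g:K\to B(z_0,r/\Lambda_1)\cap\pi^{-1}(p)$ be continuous, with $g(L)\subset G$. Then there is a continuous $g':K\to G_p$ such that $g'=g$ on $L$ and*
$$\max|g'-g|\le\Lambda_1\max d_G(g).$$

*Proof.* We may assume that $\eta=\max d_G(g)>0$. Subdivide $K$ so that the images of all simplices have diameter at most $\eta$. Keep $g$ on $L$, and use (R1) to move the other vertices into $G_p$ by at most $\Lambda\eta$.

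Suppose $g'$ is defined on the $j$-skeleton, with $|g'-g|\le c_j\eta$. The boundary of a $(j+1)$-simplex then has an image of diameter at most $(2c_j+1)\eta$. If the simplex is not in $L$, fill it by (R2). We can take $c_{j+1}=\Lambda(2c_j+1)+c_j+1$. Since $\eta\le r/\Lambda_1$, all balls used lie in $B(z_0,r)$ when $\Lambda_1$ is large. ∎

The next proof combines compactness with the iterations of Lyusternik–Graves (see [7]) and Michael [16].

**Proposition 2.5.** *If $(T_q)$ holds at $\bar z$, then for some $\Lambda$ the set $G$ is $(q,\Lambda)$-regular on a ball centered at $\bar z$.*

*Proof.* We first claim that there is $C$ such that, for all $z\in G$ near $\bar z$ and all small $u\in\mathbb R^m$, some $z'\in G$ satisfies
$$|z'-z|\le C|u|,\qquad |\pi z'-\pi z-u|\le|u|/2.$$
Otherwise this fails with $C=i$ for some $z_i\to\bar z$ and $0\ne u_i\to0$. Along a subsequence, $u_i/|u_i|\to u$ and $(G-z_i)/|u_i|\to T\ni0$. By Proposition 2.2 and $(T_q)$ we have $T_u\neq\varnothing$, which is a contradiction.

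Iterating the claim gives a point of $G$ over $\pi z+u$ within distance $2C|u|$ of $z$. Taking for $z$ a point of $G$ nearest to $(p,x)$, we obtain (R1).

We prove (R2) by induction on $j<q$. Suppose it holds near $\bar z$ for spheres of dimension less than $j$. Then Proposition 2.4 applies to polyhedra of dimension at most $j$, with some constant $\Lambda_1$. Put $\theta=1/(4\Lambda_1+2)$.

We claim that there is $C$ such that, for $(p,y)\in G$ near $\bar z$ and small $s>0$, every continuous $f:\mathbb S^j\to G_p\cap B(y,s)$ has a continuous extension
$$
\tilde f:\mathbb D^{j+1}\to B(y,Cs)\quad\text{with}\quad d(\tilde f,G_p)\le\theta s. \tag{2.1}
$$
If not, take counterexamples $z_i=(p_i,y_i)\to\bar z$, $s_i\to0$, $f_i$ for $C=i$. We may assume that $(G-z_i)/s_i\to T$. By (R1), the sets $Y_i=(G_{p_i}-y_i)/s_i$ converge to $T_0$. This set is definable and $j$-connected, so $T_0\cap B(0,R)$ is $j$-connected for some $R\ge2$.

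Let $\kappa$ be a neighborhood retraction onto $T_0$, and put $\bar f_i=(f_i-y_i)/s_i$. Then $\kappa\bar f_i-\bar f_i\to0$ uniformly. Join $\bar f_i$ to $\kappa\bar f_i$ by segments, and fill $\kappa\bar f_i$ in $T_0\cap B(0,R)$. The resulting extension stays in $B(0,R)$, and its distance to $Y_i$ tends to zero uniformly. This contradiction proves the claim.

Now start with an extension $\tilde f_0$ as in (2.1), and put $\eta_l=2^{-l}\theta s$. Suppose $\tilde f_l$ extends $f$ and $d(\tilde f_l,G_p)\le\eta_l$. Triangulate the ball so that the images of simplices have diameter at most $\eta_l$. By Proposition 2.4, move the $j$-skeleton into $G_p$ by at most $\Lambda_1\eta_l$, keeping the values on $\mathbb S^j$.

The boundary of each $(j+1)$-simplex now has an image of diameter at most $(2\Lambda_1+1)\eta_l$. Fill it by (2.1). This gives an extension $\tilde f_{l+1}$ of $f$ with
$$d(\tilde f_{l+1},G_p)\le\eta_{l+1},\qquad|\tilde f_{l+1}-\tilde f_l|\le C'\eta_l,$$
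where $C'$ depends only on $C$ and $\Lambda_1$. All these mappings stay within a fixed multiple of $s$ from $y$. Thus the construction can be continued if $s$ and $|(p,y)-\bar z|$ are small. The uniform limit is the filling required in (R2). ∎

## 3. Lipschitz corrections of approximate solutions

We use Valette's regular vector theorem ([21], [22, Theorem 2.2]) in its formulation by Lipschitz graphs.

**(V)** *Let $(E_a)$ be a definable family of subsets of $\mathbb R^N$, $N\ge1$, with empty interiors. There are a definable family of uniformly bi-Lipschitz homeomorphisms $\varphi_a$ of $\mathbb R^N$ and definable families of uniformly Lipschitz functions $\zeta_{1,a}\le\dots\le\zeta_{l,a}$ on $\mathbb R^{N-1}$ whose graphs cover $\varphi_a(E_a)$.*

The following construction is related to the triangulations of [21]. By giving up injectivity we obtain uniform Lipschitz bounds on finitely many fixed polyhedra.

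**Proposition 3.1.** *Consider finitely many definable families $(E_a)$ of compact subsets of a fixed ball in $\mathbb R^N$, with a common parameter $a$. There is a definable family of uniformly Lipschitz surjections $\Phi_a:\mathbb R^N\to\mathbb R^N$ with compact convex fibres such that each $\Phi_a^{-1}(E_a)$ is a union of faces of the unit cubical grid in a fixed cube. The mappings $\Phi_a:\Phi_a^{-1}(E_a)\to E_a$ are homotopy equivalences.*

*Proof.* We use induction on $N$, the case $N=0$ being trivial, and omit the index $a$. Apply (V) to the union of the boundaries of the given sets, normalizing $\varphi(0)=0$. It suffices to treat the sets $\varphi(E)$, which we again call $E$. They are uniformly bounded, so by truncation we may take the functions $\zeta_i$ uniformly bounded.

Define $\zeta(y,t)$ by $\zeta(y,i)=\zeta_i(y)$, by affine interpolation for $t\in[i,i+1]$, and with slope one for $t\notin[1,l]$. These functions are uniformly Lipschitz. Put
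$$
E^i=\{y\mid(y,\zeta_i(y))\in E\},\qquad E^{i+1/2}=\{y\mid\{y\}\times[\zeta_i(y),\zeta_{i+1}(y)]\subset E\}.
$$
An open vertical interval that misses the graphs lies either in $E$ or in its complement. Hence the preimage of $E$ under $(y,t)\mapsto(y,\zeta(y,t))$ is
$$
\bigcup_i E^i\times\{i\}\ \cup\ \bigcup_iE^{i+1/2}\times[i,i+1].
$$
Let $\Phi'$ be given by the induction hypothesis for all the sets $E^i$ and $E^{i+1/2}$. Then $\Phi(w,t)=(\Phi'(w),\zeta(\Phi'(w),t))$ has the required preimages. Each fibre of $\Phi$ is the product of a fibre of $\Phi'$ and a compact interval.

Finally, a continuous surjection of compact polyhedra with contractible, locally contractible fibres is a homotopy equivalence, by Smale's theorem [20] and Whitehead's theorem. ∎

**Proposition 3.2.** *Fix $j\ge1$, $R$ and $L$. Consider a tame collection of pairs $(Y,f)$, where $Y\subset B(0,R)\subset\mathbb R^n$ is compact and $f:\mathbb S^{j-1}\to Y$ is $L$-Lipschitz. If each $f$ extends continuously to a mapping $\mathbb D^j\to Y$, then the extensions can be chosen uniformly Lipschitz and forming a tame collection.*

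*Proof.* Include the collection in a definable family $(Y_a,f_a)$ that has all the stated properties except possibly extendability. Apply Proposition 3.1 to $M_a=\mathbb D^j\times Y_a$ and to the graph $\Gamma_a$ of $f_a$. The pair
$$(P,P_0)=(\Phi_a^{-1}(M_a),\Phi_a^{-1}(\Gamma_a))$$
takes finitely many values. Write $\Phi_a=(\alpha_a,\beta_a)$. The mappings $\alpha_a:P_0\to\mathbb S^{j-1}$ are uniformly Lipschitz homotopy equivalences.

By the Arzelà–Ascoli theorem, we can choose finitely many parameters $b$ from the original collection so that each $a$ in that collection has the same pair $(P,P_0)$ as some $b$, and $|\alpha_a-\alpha_b|\le1/2$ on $P_0$. It suffices to treat the definable set of all $a$ related in this way to one $b$.

Let $\sigma:\mathbb S^{j-1}\to P_0$ be a homotopy inverse of $\alpha_b$. Since $f_b$ extends, $\Gamma_b$ is contractible in $M_b$. Hence $\sigma$ extends to a mapping $\mathbb D^j\to P$. By simplicial approximation of mappings of pairs, we may take this extension, still denoted by $\sigma$, semialgebraic and Lipschitz. Then $\beta_a\sigma:\mathbb D^j\to Y_a$ is a definable, uniformly Lipschitz family with boundary values $f_a\alpha_a\sigma$.

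Take a homotopy in $\mathbb S^{j-1}$ from the identity to $\alpha_b\sigma$, and approximate it within $1/2$ by a polynomial mapping. Join its ends by segments to the identity and to $\alpha_a\sigma$. All values have norm at least $1/2$. Radial projection therefore gives a definable, uniformly Lipschitz family of homotopies from the identity to $\alpha_a\sigma$. Compose these homotopies with $f_a$ and attach them as collars to $\beta_a\sigma$. ∎

From now on $q$ is fixed, and $X$ denotes an arbitrary subset of $\mathbb R^q$.

**Definition 3.3.** A *$C$-correction* of a Lipschitz mapping $g:X\to\mathbb R^{m+n}$ is a mapping $g':X\to\mathbb R^{m+n}$ such that
$$
\pi g'=\pi g,\qquad \operatorname{Lip}g'\le C\operatorname{Lip}g,\qquad |g'(\xi)-g(\xi)|\le Cd_G(g(\xi))\quad(\xi\in X).
$$
A set $A$ is *$C$-correctable* if every Lipschitz $g:X\to A$ has a $C$-correction with values in $G$.

A $C$-correction multiplies $d_G(g)$, and the distance to any fixed point of $G$, by at most $C+1$. A bounded number of successive corrections is again a correction, with a controlled constant.

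**Proposition 3.4.** *There is $C=C(G,q,\Lambda)$ such that, if $z_0\in G$ and $G$ is $(q,\Lambda)$-regular on $B(z_0,r)$, then $B(z_0,r/C)\cap\pi^{-1}(p)$ is $C$-correctable for every $p$.*

*Proof.* We extend over skeleta as in [1, 14], keeping the pieces tame. Constant mappings are handled by (R1). Otherwise rescale $X$ so that $\operatorname{Lip}g=1$. By Kirszbraun's theorem and projection onto the convex target, we may assume $X=\mathbb R^q$. The function $\delta=d(g,G_p)$ is $1$-Lipschitz, and $\delta\le\Lambda d_G(g)\le\Lambda r/C$.

The set $\Omega=\{\delta>0\}$ is covered by the maximal dyadic cubes $W$ with $\operatorname{diam}W\le\min_W\delta$. On each such cube $\delta\le4\operatorname{diam}W$. Barycentric subdivision of this Whitney decomposition gives a locally finite triangulation of $\Omega$. Its simplices have finitely many shapes, and $\delta$ is comparable to $\operatorname{diam}\Delta$ on each simplex $\Delta$ of positive dimension. The shapes and constants depend only on $q$.

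Send each vertex $v$ to a point $g'(v)\in G_p$ nearest to $g(v)$. We show by induction on $j\le q$ that there are $C_j$ and $L_j$ with the following property. For all data $(z_0,r,p,g)$ with $g(\mathbb R^q)\subset B(z_0,r/C_j)$, the mapping $g'$ extends to the $j$-skeleton with values in $G_p$. Its restrictions to the $j$-simplices are $L_j$-Lipschitz and, taken over all data, form a tame collection.

This is clear for $j=0$. Let $\Delta$ be a $j$-simplex of diameter $s$, $j\ge1$, and let $y$ be the image of one of its vertices. The mapping $g'|_{\partial\Delta}$ is Lipschitz with a uniform constant. For $j=1$ this follows from $|g'(v)-g(v)|=\delta(v)$, and for $j\ge2$ from the induction hypothesis and the finiteness of shapes. If $C_j$ is large, (R2) gives a continuous filling in $G_p\cap B(y,Rs)$, with a uniform $R$.

Parametrize $\Delta$ by $\mathbb D^j$, using a fixed semialgebraic bi-Lipschitz mapping onto a standard simplex followed by an affine mapping. The pairs
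$$
\bigl(s^{-1}(G_p-y)\cap B(0,R),\ \ s^{-1}(g'|_{\partial\Delta}-y)\bigr)
$$
form a tame collection, because each boundary mapping is assembled from $j+1$ members of a tame collection. Proposition 3.2 completes the induction step.

Thus $g'$ is uniformly Lipschitz on the simplices, and $|g'-g|\le C\delta$ on $\Omega$. Put $g'=g$ outside $\Omega$. If $\delta(\xi')=0$, then $|g'(\xi)-g'(\xi')|\le(C+1)|\xi-\xi'|$ for all $\xi$. Every segment either lies in $\Omega$ or contains such a point $\xi'$. Hence $g'$ is Lipschitz with a uniform constant. ∎

We next need two ways of combining corrections. Both are valid for any closed set $G$. Let $[v]_a$ denote the projection of a vector $v$ onto $B(0,a)$. Then
$$|[v]_a-[v']_{a'}|\le|v-v'|+|a-a'|.$$

**Proposition 3.5.** *Let $P$ be an $M$-Lipschitz retraction of $\mathbb R^m$ onto a set $E$, and let $\widehat P(p,x)=(Pp,x)$. If $\widehat P(A)$ is $C$-correctable, then every Lipschitz $g:X\to A$ has a $C'$-correction $g'$ with*
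$$d_G(g')\le C'd(\pi g,E),$$
*where $C'=C'(C,M)$.*

*Proof.* Put $d=d_G(g)$ and $e=|\widehat Pg-g|\le(M+1)d(\pi g,E)$. Let $\widehat Pg+v$ be a $C$-correction of $\widehat Pg$ with values in $G$. Then $|v|\le C(d+e)$. Set $g'=g+[v]_{2Cd}$. Where $e\le d$ there is no truncation, so $d_G(g')\le e$. Elsewhere $d_G(g')\le(2C+1)d\le(2C+1)e$. ∎

**Proposition 3.6.** *Let the sets $A_i$ be $C$-correctable, and let $\omega_i\ge0$ be $M$-Lipschitz functions on $\mathbb R^{m+n}$. Suppose the indices split into $N$ classes, in each of which the sets $\{\omega_i>0\}$ are pairwise disjoint. Put $K=(C+1)^N$. Let $A$ be a set such that for each $z\in A\setminus G$ there is $i$ with*
$$
z'\in A_i\ \text{ and }\ \omega_i(z')\ge Kd_G(z)\quad\text{whenever}\quad\pi z'=\pi z,\ \ |z'-z|\le Kd_G(z). \tag{3.1}
$$
*Then $A$ is $C'$-correctable, where $C'=C'(C,M,N)$.*

*Proof.* Let $g_0=g:X\to A$. Given $g_l$ and an index $i$ of class $l+1$, correct $g_l$ on $g_l^{-1}(A_i)$ to a mapping $g_l+v_i$ with values in $G$. Extend $v_i$ to a mapping $X\to\{0\}\times\mathbb R^n$ by Kirszbraun's theorem. Put
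$$
g_{l+1}=g_l+\sum_i[v_i]_{a_i},\qquad a_i=\min\{Cd_G(g_l),\ \omega_i(g_l)\},
$$
where the sum is over class $l+1$. At most one summand is nonzero at each point. Hence $\operatorname{Lip}g_{l+1}\le C''(C,M)\operatorname{Lip}g_l$ and $|g_{l+1}-g_l|\le Cd_G(g_l)$. It follows that
$$d_G(g_l)\le(C+1)^ld_G(g),\qquad|g_l-g|\le Kd_G(g).$$
If $z=g(\xi)\notin G$, take $i$ from (3.1). When its class is treated, $g_l(\xi)\in A_i$ and $v_i(\xi)$ is not truncated. So the point enters $G$. Points of $G$ are never moved. ∎

Note that $K$ does not depend on $M$.

We also use Parusiński's theorem that subanalytic sets have Lipschitz stratifications in the sense of Mostowski [18]. We state it in terms of vector fields (see [17, Proposition 1.5]).

**(P)** *There are compact subanalytic sets $\varnothing=G^{-1}\subset G^0\subset\dots\subset G^{m+n}=G$ and a constant $C_0\ge1$ with the following properties. Each stratum $G^j\setminus G^{j-1}$ is empty or a $j$-dimensional manifold. If $G^{j-1}\subset W\subset G^j$, then every vector field on $W$ that is tangent to the strata, $L$-Lipschitz and bounded by $L$ extends to a $C_0L$-Lipschitz field on $G$ tangent to the strata.*

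By Nagumo's invariance theorem, a locally Lipschitz field whose values on $G$ are tangent to the strata has a local flow that preserves $G$.

**Proposition 3.7.** *Let $m\ge1$. There is $C$ such that, for every $z_1\in G$ and $0<s\le\min\{1,d(z_1,G^{m-1})\}$, there are $(C/s)$-Lipschitz fields $V_1,\dots,V_m$ on $\mathbb R^{m+n}$ that are tangent to the strata and orthonormal at $z_1$.*

*Proof.* Put $d_j=\min\{1,d(z_1,G^j)\}$ and $\gamma=1/(4mC_0)$. Since $d_{m+n}=0$, there is a least $j\ge m$ with $d_j\le\gamma d_{j-1}$. Then $d_{j-1}\ge\gamma^ns$. A point $y\in G^j$ nearest to $z_1$ satisfies $d(y,G^{j-1})\ge d_{j-1}/2$.

Take $m$ orthonormal vectors tangent to the stratum at $y$. Extend each by zero on $G^{j-1}$, then by (P) with $L=2/d_{j-1}$, and then by Kirszbraun's theorem. The values at $z_1$ differ from the original vectors by at most $2C_0\gamma=1/(2m)$. Suitable linear combinations with bounded coefficients are therefore orthonormal at $z_1$. ∎

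The following proposition is the main step.

**Proposition 3.8.** *There is $C=C(G,q,\Lambda)$ such that, if $z_0\in G$, $0<r\le1$ and $G$ is $(q,\Lambda)$-regular on $B(z_0,r)$, then $B(z_0,r/C)$ is $C$-correctable.*

*Proof.* We prove the assertion for all compact subanalytic sets, by induction on $n$ and, for fixed $n$, on $m$. If $n=0$, then (R1) says that the ball lies in $G$. If $m=0$, Proposition 3.4 applies. So let $m,n\ge1$, and assume the assertion for $(m-1,n)$ and for $(m+1,n-1)$. All constants below depend only on $G$, $q$ and $\Lambda$.

*Step 1: exceptional parameters.* The set $\pi(G^{m-1})$ has empty interior in $\mathbb R^m$. By (V), it is covered by finitely many sets $E_i=\varphi_i(\mathbb R^{m-1}\times\{0\})$, where each $\varphi_i$ is a definable bi-Lipschitz homeomorphism of $\mathbb R^m$. These sets depend only on $G$, and each is a Lipschitz retract of $\mathbb R^m$.

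We claim that $B(z_0,r/C)\cap\pi^{-1}(E_i)$ is $C$-correctable for large $C$. If this set is nonempty, (R1) gives a point of $G\cap\pi^{-1}(E_i)$ within $(\Lambda+1)r/C$ of $z_0$. Through $\varphi_i$, regard $G\cap\pi^{-1}(E_i)$ as a compact subanalytic subset of $\mathbb R^{m-1}\times\mathbb R^n$. Its fibres are fibres of $G$. So it is $(q,\Lambda')$-regular on a ball about that point whose radius is a fixed multiple of $r$. Apply the case $(m-1,n)$. The corrections obtained are also corrections relative to $G$, since by (R1) the distances to the two sets are comparable at the points concerned. This proves the claim.

Put
$$E=\{\pi z_0\}\cup\bigcup_iE_i,\qquad\tau(p)=d(p,E)\le|p-\pi z_0|.$$
Apply Proposition 3.5 successively to the sets $E_i$ and to $\{\pi z_0\}$, using Proposition 3.4 for the latter. We conclude that, for some $C_1$, every Lipschitz $g:X\to B(z_0,r/C_1)$ has a $C_1$-correction $g^*$ with
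$$
d_G(g^*)\le C_1\tau(\pi g^*). \tag{3.2}
$$

*Step 2: small balls.* We show that, after increasing $C_1$,
$$
B(z_1,s/C_1)\ \text{is $C_1$-correctable whenever}\ z_1\in G\cap B(z_0,r/C_1),\ \ s=\tau(\pi z_1)>0. \tag{3.3}
$$
We have $s\le d(z_1,G^{m-1})$ and $s\le r/C_1$. Let $V(z)$ be the matrix whose columns are the fields of Proposition 3.7. Put $\theta=1/(8\sqrt n\Lambda_1)$, with $\Lambda_1$ from Proposition 2.4.

*Case A: $|\pi V(z_1)a|\ge\theta$ for all unit vectors $a\in\mathbb R^m$.* On a ball about $z_1$ whose radius is a fixed multiple of $s$, the matrix $\Xi=V(\pi V)^{-1}$ is bounded by $C$ and is $(C/s)$-Lipschitz. Let $\Psi(z,a)$ be the value at time one of the solution of $\dot w=\Xi(w)a$, $w(0)=z$.

For $|z-z_1|$ and $|a|$ at most a small fixed multiple of $s$, Gronwall's inequality shows that $\Psi$ is Lipschitz with a uniform constant. Moreover,
$$
\pi\Psi(z,a)=\pi z+a,\qquad\Psi(\Psi(z,a),-a)=z,\qquad\Psi(z,a)\in G\ \text{ if }z\in G.
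$$
Given $g:X\to B(z_1,s/C_1)$, put $a=\pi g-\pi z_1$ and $\tilde g=\Psi(g,-a)$. Then $\pi\tilde g=\pi z_1$ and $d_G(\tilde g)\le Cd_G(g)$. Proposition 3.4 gives a correction $\tilde g'$ of $\tilde g$ with values in $G$. The mapping $\Psi(\tilde g',a)$ is the required correction of $g$.

*Case B: $|\pi V(z_1)a|<\theta$ for some unit vector $a$.* Let $e$ be the component of the unit vector $V(z_1)a$ in $\{0\}\times\mathbb R^n$. Then $|V(z)a-e|\le2\theta$ on a ball about $z_1$ whose radius is a fixed multiple of $s$. Choose a coordinate $\ell$ of $x$ with $|\ell(e)|\ge1/(2\sqrt n)$, and put $e^*=e/\ell(e)$. The flow of $Va$ preserves $G$, so for some $C$
$$
d_G(z+te^*)\le4\sqrt n\,\theta|t|=\frac{|t|}{2\Lambda_1}\qquad\bigl(z\in G\cap B(z_1,s/C),\ |t|\le s/C\bigr). \tag{3.4}
$$

We use this to make $\ell$ a parameter. Let $(K,L)$ be a compact polyhedral pair of dimension at most $q$. Let $f:K\to B(z_1,s/C')$ be continuous, with $\pi f$ and $\ell f$ constant and $f(L)\subset G$. Let $f_0$ be obtained from $f$ by Proposition 2.4. Given $f_i$, put $t_i=\ell f-\ell f_i$, and let $f_{i+1}$ be obtained from $f_i+t_ie^*$ by the same proposition. Since $\ell(f_i+t_ie^*)=\ell f$, estimate (3.4) gives
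$$
\max|t_{i+1}|\le\tfrac12\max|t_i|,\qquad\max|f_{i+1}-f_i|\le(2\sqrt n+1)\max|t_i|.
$$
Also $\max|t_0|\le\Lambda_1\max d_G(f)$. For large $C'$ all iterates therefore stay where these estimates apply. They converge uniformly to a mapping $f_\infty:K\to G$ with
$$
\pi f_\infty=\pi f,\qquad\ell f_\infty=\ell f,\qquad f_\infty|_L=f|_L,\qquad\max|f_\infty-f|\le C''\max d_G(f).
$$

Regard $G$ as a subset of $\mathbb R^{m+1}\times\mathbb R^{n-1}$ with parameters $(p,\ell)$. Taking a point for $K$ gives (R1) for this splitting. Taking for $f$ the cone over a mapping of a sphere gives (R2). Hence $G$ is $(q,\Lambda')$-regular for the new splitting on $B(z_1,s/C')$. The case $(m+1,n-1)$ now gives (3.3), since its corrections preserve $p$. There are only $n$ choices of $\ell$, so the constant is uniform.

*Step 3: thin slabs.* We show that, for some $C_2\ge4$ and every $p_1\notin E$, the set
$$
A(p_1)=\{z\in B(z_0,r/C_2)\mid|\pi z-p_1|\le\tau(p_1)/C_2\}
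$$
is $C_2$-correctable. Put $s=\tau(p_1)$. If $A(p_1)\ne\varnothing$, then $s\le2r/C_2$. By Propositions 3.4 and 3.5, every Lipschitz $g:X\to A(p_1)$ has a $C$-correction $g^*$ with $d_G(g^*)\le Cs/C_2$. Here $C$ does not depend on the large constant $C_2$.

Put $\sigma=s/(6C_1)$, and take a maximal $\sigma$-separated subset $\{w_i\}$ of
$$W=\{w\in G\cap B(z_0,r/C_1)\mid|\pi w-p_1|\le s/2\}.$$
By (3.3), the balls $A_i=B(w_i,3\sigma)$ are $C_1$-correctable. They split into $N(m+n)$ classes of disjoint balls. Let $\omega_i(z)=(3\sigma-|z-w_i|)_+$, and let $K$ be as in Proposition 3.6.

If $C_2$ is large, every value $z$ of $g^*$ has its nearest points of $G$ in $W$, and $(K+1)d_G(z)\le\sigma$. For a suitable $i$, all points $z'$ in (3.1) then satisfy $|z'-w_i|\le2\sigma$. So (3.1) holds, and Proposition 3.6 corrects $g^*$ into $G$.

*Step 4: patching the slabs.* By the Vitali covering lemma and a volume count, $\mathbb R^m\setminus E$ is covered by balls $B(p_i,\sigma_i)$, with $\sigma_i=\tau(p_i)/(2C_2)$, whose doubles split into $N(m)$ classes of disjoint balls. Put
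$$
A_i=A(p_i),\qquad K=(C_2+1)^N,\qquad\omega_i(z)=4KC_1C_2\,(2\sigma_i-|\pi z-p_i|)_+.
$$
Let $z\notin G$ satisfy $d_G(z)\le C_1\tau(\pi z)$ and $(K+1)|z-z_0|\le r/C_2$. Choose $i$ with $\pi z\in B(p_i,\sigma_i)$. Then
$$d_G(z)\le2C_1\tau(p_i)=4C_1C_2\sigma_i,$$
and (3.1) holds. By Proposition 3.6, the set of these points $z$, together with $G$, is correctable with a uniform constant. For large $C$, the correction (3.2) of any Lipschitz $g:X\to B(z_0,r/C)$ takes its values in this set. This completes the induction. ∎

## 4. High order conditions for the extension of Lipschitz selections

A *selection* of $F$ on a set $A$ is a mapping $\sigma$ with $\sigma(p)\in F(p)$ for all $p\in A$.

**Theorem 1.** *Let $F:\mathbb R^m\rightrightarrows\mathbb R^n$ have a closed subanalytic graph $G$, let $\bar z=(\bar p,\bar x)\in G$, and let $q\ge0$ be an integer. The following conditions are equivalent.*

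**(a)** *Condition $(T_q)$ holds: for every nonempty set $T=T^k_{pr}G(\bar z,h_1,\dots,h_{k-1})$, $k\ge2$, and every $u\in\mathbb R^m$, the fibre $T_u$ is $(q-1)$-connected.*

**(b)** *For some $\Lambda$, the set $G$ is $(q,\Lambda)$-regular on a ball centered at $\bar z$.*

**(c)** *There are a neighborhood $O$ of $\bar z$ and a constant $C$ such that, for every $X\subset\mathbb R^q$ and every $\lambda$-Lipschitz mapping $(p,x):X\to O$, there is a $C\lambda$-Lipschitz mapping $x':X\to\mathbb R^n$ with*
$$
x'(\xi)\in F(p(\xi)),\qquad|x'(\xi)-x(\xi)|\le Cd_G(p(\xi),x(\xi))\qquad(\xi\in X).
$$

*For $q=m$ they are also equivalent to the following condition.*

**(d)** *There are neighborhoods $U$ of $\bar p$ and $U'$ of $\bar x$ and a constant $C$ such that, for every $A\subset U$ and $\lambda\ge1$, every $\lambda$-Lipschitz selection $A\to U'$ of $F$ extends to a $C\lambda$-Lipschitz selection of $F$ on $U$.*

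*Proof.* Conditions (a), (b) and (c) are unchanged if $G$ is intersected with a closed ball centered at $\bar z$. So (a)⇒(b) is Proposition 2.5, and (b)⇒(c) is Proposition 3.8.

(c)⇒(d). Take closed balls $U,U'$ with $U\times U'\subset O$. Extend the given selection to a $\lambda$-Lipschitz mapping $\sigma:U\to U'$, and apply (c) to $p\mapsto(p,\sigma(p))$. The values on $A$ are not changed.

For the converse implications, let $T\in\mathcal T(G,\bar z)$ and $u\in\mathbb R^m$. By Proposition 2.2, $T=\lim G_i$, where $G_i=(G-z_i)/s_i$, $z_i\to\bar z$ and $s_i\to+0$. Conditions (c) and (d) pass to $G_i$ with the same constants, on neighborhoods that exhaust the space.

Apply Proposition 3.1 to the intersection of $T_u$ with a large ball. Together with simplicial approximation, it shows that every continuous mapping $\mathbb S^j\to T_u$ is homotopic in $T_u$ to a Lipschitz one. Thus it suffices to prove that $T_u\neq\varnothing$ and to fill every $L$-Lipschitz mapping $f:\mathbb S^j\to T_u$ with $j<q$.

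(c)⇒(a). Correcting the constant mapping $(u,0)$ into $G_i$ gives a bounded sequence, so $T_u\ne\varnothing$. Extend $f$ to a Lipschitz mapping $\mathbb D^{j+1}\to\{u\}\times\mathbb R^n$, and correct it into $G_i$. The corrections are uniformly Lipschitz and converge to $f$ on $\mathbb S^j$. A subsequence converges to a filling of $f$ in $T_u$.

(d)⇒(a), for $q=m$. Applying (d) to one-point sets gives (R1) near $\bar z$, and hence $T_u\ne\varnothing$. Regard $\mathbb D^{j+1}$ as a subset of $\mathbb R^m$, and let $S\subset\mathbb S^j$ be finite and nonempty. By (R1), for each $\xi\in S$ there are points $x_i(\xi)\in(G_i)_{u+\xi/i}$ converging to $f(\xi)$.

For large $i$, the partial selection $u+\xi/i\mapsto x_i(\xi)$ is $i(L+1)$-Lipschitz. Let $\sigma_i$ be its extension given by (d). The mappings $\xi\mapsto\sigma_i(u+\xi/i)$ are $C(L+1)$-Lipschitz on $\mathbb D^{j+1}$. A subsequence converges to a mapping into $T_u$ that agrees with $f$ on $S$. Let $S$ increase to a dense subset of the sphere and apply the Arzelà–Ascoli theorem once more. This gives a filling of $f$. ∎

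**Corollary 4.1.** *Let $F:\mathbb R^m\rightrightarrows\mathbb R^n$ have a closed subanalytic graph, and let $(T_m)$ hold at $\bar z$. Then through every point of the graph near $\bar z$ there passes a Lipschitz selection. These selections have a common Lipschitz constant and are defined on a common neighborhood of $\bar p$.*

*Proof.* Apply (d) to one-point sets. ∎

**Remark 4.2.** Condition $(T_m)$ is necessary for the extension property, but not for the existence of one selection. We do not claim that the selections obtained are subanalytic.

**Example 4.3.** The topology of the values of $F$ cannot replace that of the tangent sets. For $p\in\mathbb C$, let $F(p)$ consist of all $(w,h)\in\mathbb C\times[0,\infty)$ such that $w^2$ is a nonnegative real multiple of $p$ and
$$
|p|-h\sqrt{|p|}\le|w|\le|p|.
$$
The graph is closed and semialgebraic. The mapping is Lipschitz in the Hausdorff metric, because $r\mapsto(r-h\sqrt r)_+$ is $1$-Lipschitz. Each value is contractible, since it deforms upwards onto its convex part $h\ge\sqrt{|p|}$. Also, $p\mapsto(0,\sqrt{|p|})$ is a continuous selection through the origin.

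Yet no Lipschitz selection passes through the origin. It would have $h=O(|p|)$, and hence $w\ne0$ for small $p\ne0$. Then $w/|w|$ would be a continuous square root of $p/|p|$. Accordingly, the fibres of the tangent cone over $u\neq0$ consist of two disjoint rays.

**Example 4.4.** No fixed order suffices in (a), and the conditions $(T_q)$ are all different. For $j\ge0$ and $k\ge2$, let $F$ be constant with value
$$
Q=\{(t,y)\in\mathbb R\times\mathbb R^{j+1}\mid t\ge0,\ |y|=t^k\}.
$$
The tangent sets to $Q$ at the origin of order less than $k$ are those of the ray $\mathbb R_+e_1$, so they are convex. But
$$T^k_{pr}Q(0,e_1,0,\dots,0)=\mathbb R\times\mathbb S^j.$$
Every nonempty tangent set is a ray, an affine subspace or a cylinder over a $j$-sphere. Thus $(T_q)$ holds exactly when $q\le j$, and (d) holds exactly when $m\le j$.

**Example 4.5.** Subanalyticity cannot be omitted. Let $Q\subset\mathbb R^2$ be the union of the $t$-axis and the graph of $e^{-1/t^2}$. All its nonempty proper tangent sets at the origin are lines. However, (b) and (c) fail for $m=0$, $q=1$.

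Letting $q$ be arbitrary gives the following limiting case.

**Corollary 4.6.** *Let $F$ have a closed subanalytic graph $G$, and let $\bar z\in G$. The fibres $T_u$, for $T\in\mathcal T(G,\bar z)$ and $u\in\mathbb R^m$, are all nonempty and contractible if and only if there is a Lipschitz mapping $\rho$ on a neighborhood of $\bar z$ such that*
$$\rho(p,x)\in F(p),\qquad\rho(p,x)=x\ \text{ whenever }x\in F(p).$$

*Proof.* If the fibres are contractible, apply (c) with $q=m+n$ to the identity mapping. Conversely, composition with $\rho$ gives (c) for every $q$. So the triangulable sets $T_u$ are $(q-1)$-connected for all $q$, and hence contractible. ∎

**Corollary 4.7** (cf. [2]). *Let $\psi:\mathbb R^n\to\mathbb R^m$ be locally Lipschitz with a subanalytic graph. If all matrices in Clarke's generalized Jacobian $\partial\psi(\bar x)$ are surjective, then $\psi$ has a Lipschitz right inverse near $\psi(\bar x)$ that sends $\psi(\bar x)$ to $\bar x$.*

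*Proof.* Choose a compact convex neighborhood $\mathcal A$ of $\partial\psi(\bar x)$ and $0<c<L$ such that $c|y|\le|A^{\top}y|\le L|y|$ for all $A\in\mathcal A$ and all $y$. Let $v(y)$ be the point of least norm in $\mathcal A^{\top}y$. It depends continuously on $y$, and $\langle A^\top y,v(y)\rangle\ge|v(y)|^2$ for $A\in\mathcal A$.

For $(p,x)$ near $(\psi(\bar x),\bar x)$, put $y=p-\psi(x)$ and $x^+=x+L^{-2}v(y)$. By the mean value theorem [6, Section 2.6], $\psi(x^+)-\psi(x)=L^{-2}Av(y)$ for some $A\in\mathcal A$. Hence
$$|p-\psi(x^+)|^2\le(1-c^2/L^2)|y|^2.$$
The iterates converge uniformly to a continuous mapping $\rho_0(p,x)\in\psi^{-1}(p)$ with $|\rho_0(p,x)-x|\le C|p-\psi(x)|$. This gives (R1) for $F=\psi^{-1}$. Applying $\rho_0(p,\cdot)$ to cones over spheres gives (R2). Now use (b)⇒(d). ∎

## 5. Applications to constrained optimization problems

First consider the choice of a decision rule $\sigma$ on a compact set $P\subset\mathbb R^m$:
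$$
\text{minimize }\int_Pf(p,\sigma(p))\,d\mu(p)\quad\text{subject to }\sigma(p)\in F(p)\ \text{ for all }p\in P. \tag{5.1}
$$
Here $f$ is continuous and $\mu$ is a finite Borel measure.

**Theorem 2.** *Let $F$ have a closed subanalytic graph, and let $(T_m)$ hold at every point of the graph over $P$. Then every continuous selection on $P$ is a uniform limit of Lipschitz selections. In particular, problem (5.1) has the same infimum over continuous and over Lipschitz decision rules.*

*Proof.* Let $\sigma$ be a continuous selection. By Theorem 1, its graph is covered by the interiors of finitely many balls $B(z_i,r_i)$ such that the balls $A_i=B(z_i,3r_i)$ are correctable. Apply Proposition 3.6 with $\omega_i(z)=(3r_i-|z-z_i|)_+$ and one index in each class. It shows that some neighborhood of the graph of $\sigma$ is $C$-correctable.

Approximate $\sigma$ within a small $\varepsilon$ by a polynomial mapping $\sigma_\varepsilon$, and correct $p\mapsto(p,\sigma_\varepsilon(p))$. This gives a Lipschitz selection within $(C+1)\varepsilon$ of $\sigma$. ∎

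Next consider the problem of [11] with $l$ additional equality constraints:
$$
\text{minimize }f_0(x)\quad\text{subject to }f_1(x)=\dots=f_l(x)=0,\quad x\in Q\subset\mathbb R^n. \tag{5.2}
$$
Theorem 1 supplies the families of feasible points that Boltyanskii's method of tents [5] requires. Only the tangent sets of $Q$ are needed, rather than those of the whole feasible set.

**Theorem 3.** *Let $Q$ be closed and subanalytic, and let $\bar x$ be a local minimizer in (5.2). Suppose that all nonempty proper tangent sets to $Q$ at $\bar x$ are $(l-1)$-connected. Let $f=(f_0,\dots,f_l)$ be $k$ times Fréchet differentiable at $\bar x$, $k\ge2$. Suppose that, for some $b\in\mathbb R^{1+l}$, the arc $\gamma(t)=\bar x+th_1+\dots+t^{k-1}h_{k-1}$ satisfies*
$$f(\gamma(t))=f(\bar x)+t^kb+o(t^k).$$
*Then for every nonempty convex set $W\subset T^k_{pr}Q(\bar x,h_1,\dots,h_{k-1})$ there is a nonzero $\lambda\in\mathbb R^{1+l}$ with $\lambda_0\ge0$ such that*
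$$
\langle\lambda,f'(\bar x)w+b\rangle\ge0\quad\text{for all }w\in W.
$$

*Proof.* Put $A(w)=f'(\bar x)w+b$ and $e_0=(1,0,\dots,0)$. If $0$ is not an interior point of the convex set $A(W)+\mathbb R_+e_0$, separation gives $\lambda$.

Otherwise there are a simplex $\Delta\subset\mathbb R^l$ with $0$ in its interior and an affine mapping $w:\Delta\to W$ such that
$$A_0(w(\xi))<0,\qquad(A_1,\dots,A_l)(w(\xi))=\xi\qquad(\xi\in\Delta).$$
By Proposition 2.2, $d(\gamma(t)+t^kw(\xi),Q)=o(t^k)$ uniformly in $\xi$. Theorem 1 with $m=0$ and $q=l$ gives continuous mappings $x_t:\Delta\to Q$ with $x_t(\xi)=\gamma(t)+t^kw(\xi)+o(t^k)$ uniformly. Hence $t^{-k}(f(x_t)-f(\bar x))\to A\circ w$ uniformly.

By Brouwer's theorem, for each small $t$ some point $x_t(\xi)$ satisfies all the equality constraints. At this point $f_0<f_0(\bar x)$, which contradicts local minimality. ∎

For $l=0$ the connectedness assumption is void, and Theorem 3 reduces, for subanalytic $Q$, to the condition on proper tangent sets in [11, Theorem 1].

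**Example 5.1.** The degree of connectedness in Theorem 3 cannot be lowered. For $l\ge1$, minimize $t$ subject to $y=0$ and
$$(t,y)\in Q=\{(t,y)\in\mathbb R\times\mathbb R^l\mid|y|\ge t^2\}.$$
The origin is the only feasible point. Each nonempty proper tangent set there is the whole space, a half-space, or the product of $\mathbb R$ with the complement of an open ball in $\mathbb R^l$. All of these are $(l-2)$-connected. But for $k=2$, $h_1=0$ and $W=T^2_{pr}Q(0,0)=\mathbb R^{1+l}$, no multiplier exists.

## References

1. F. J. Almgren, The homotopy groups of the integral cycle groups, *Topology* 1 (1962).
2. A. V. Arutyunov, A. F. Izmailov, S. E. Zhukovskiy, Continuous selections of solutions for locally Lipschitzian equations, *J. Optim. Theory Appl.* 185 (2020).
3. J.-P. Aubin, H. Frankowska, *Set-Valued Analysis*, Birkhäuser, 1990.
4. L. Birbrair, R. Mendes, Arc criterion of normal embedding, in: *Singularities and Foliations. Geometry, Topology and Applications*, Springer, 2018.
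5. V. G. Boltyanskii, The method of tents in the theory of extremal problems, *Russian Math. Surveys* 30 (1975).
6. F. H. Clarke, *Optimization and Nonsmooth Analysis*, Wiley, 1983.
7. A. L. Dontchev, R. T. Rockafellar, *Implicit Functions and Solution Mappings*, 2nd ed., Springer, 2014.
8. L. van den Dries, C. Miller, Geometric categories and o-minimal structures, *Duke Math. J.* 84 (1996).
9. C. Fefferman, P. Shvartsman, Sharp finiteness principles for Lipschitz selections, *Geom. Funct. Anal.* 28 (2018).
10. A. Fernandes, J. E. Sampaio, Tangent cones of Lipschitz normally embedded sets are Lipschitz normally embedded, arXiv:1705.00038.
11. V. V. Gorokhovik, High order tangent vectors to sets with applications to constrained optimization problems, arXiv:2208.05235.
12. K. H. Hoffmann, H. J. Kornstaedt, Higher-order necessary conditions in abstract mathematical programming, *J. Optim. Theory Appl.* 26 (1978).
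13. K. Kinneberg, Conformal dimension and boundaries of planar domains, *Trans. Amer. Math. Soc.* 369 (2017).
14. U. Lang, T. Schlichenmaier, Nagata dimension, quasisymmetric embeddings, and Lipschitz extensions, *Int. Math. Res. Not.* (2005).
15. J.-M. Lion, P. Speissegger, A geometric proof of the definability of Hausdorff limits, *Selecta Math.* 10 (2004).
16. E. Michael, Continuous selections II, *Ann. of Math.* 64 (1956).
17. A. Parusiński, Lipschitz properties of semi-analytic sets, *Ann. Inst. Fourier* 38 (1988).
18. A. Parusiński, Lipschitz stratification of subanalytic sets, *Ann. Sci. École Norm. Sup.* 27 (1994).
19. A. Parusiński, A. Rainer, Definable Lipschitz selections for affine-set valued maps, arXiv:2306.09155.
20. S. Smale, A Vietoris mapping theorem for homotopy, *Proc. Amer. Math. Soc.* 8 (1957).
21. G. Valette, Lipschitz triangulations, *Illinois J. Math.* 49 (2005).
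22. G. Valette, Regular vectors and bi-Lipschitz trivial stratifications in o-minimal structures, arXiv:2110.05759.
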